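# A Short Existence Proof for Minimax-Regret Equilibria in Games with Strict Type Uncertainty

Claude

*Autonomous unpublished manuscript*

## Abstract

When agents know which types their opponents might have, but not how likely these are, minimax regret offers a way to choose among strategies. Hyafil and Boutilier showed that every finite game of this kind has a mixed *minimax-regret equilibrium*, by applying Kakutani's theorem to the best-response correspondence. We prove their theorem in full from Brouwer's theorem, using one explicit map on strategy profiles. A single inner product shows that the fixed points of this map are equilibria. The argument involves no correspondences, no maximum or minimax theorem, and no auxiliary players, and it does not assume the existence of Nash equilibria.

## 1 Introduction

Agents that bid or bargain for their users seldom know the preferences of the other parties. The Bayesian treatment of this problem starts from a common prior over utility functions, but often nothing more than a set of possibilities is available. Hyafil and Boutilier [8] model such settings as games with *strict type uncertainty*, in which each agent minimizes its worst-case regret over the types of the others. Their main theorem guarantees that the resulting equilibria exist in finite games, so that every finite mechanism has one.

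The proof sketched in [8] requires Kakutani's theorem, together with the convexity and upper hemicontinuity of minimax best responses. One might hope instead to reuse Nash's more elementary argument [10], which shifts probability toward profitable pure actions and applies Brouwer's theorem. However, max regret is not linear: a mixed action can beat every pure action and still be suboptimal. Work on related models restores linearity by giving each agent a fictitious adversary and running Nash's argument in the enlarged game [6, 9].

In this paper, we leave the game as it is and change the deviations that are tested. Each type compares its current play with a fixed dense list of mixed actions, and moves toward each one in proportion to the max regret it would save. The resulting proof is about as long as Nash's, whose theorem it includes as a special case. Weighting deviations by their gains is a classical idea [3, 10, 12]. Our contribution is a form of it that reaches the theorem of [8] with no intermediate construction.

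Section 2 recalls the model and reviews earlier arguments. Section 3 gives the proof and compares it with them. We close with some remarks on its scope.

## 2 Background

We first recall the games and the solution concept of [8], and then describe the known routes to existence.

### 2.1 Games with Strict Type Uncertainty

There are finitely many agents $i \le N$. Agent $i$ has a finite nonempty action set $A_i$, a finite nonempty type set $\Theta_i$, and a utility function $u_i : A \times \Theta_i \to \mathbf{R}$, where $A = \times_i A_i$. Utilities extend to independently mixed actions by taking expectations. A *strict prior* is any set $T \subseteq \times_i \Theta_i$. Agent $i$ with type $\theta_i$ regards as possible the opposing type profiles in

$$T(\theta_i) = \{\theta_{-i} : \langle \theta_i, \theta_{-i} \rangle \in T\}.$$

A *strategy* $\sigma_i$ assigns a mixed action $\sigma_i(\theta_i) \in \Delta(A_i)$ to each type. The set $\Sigma$ of strategy profiles is thus a finite product of simplices, and is nonempty, compact and convex.

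### 2.2 Minimax-regret Equilibrium

The regret of a strategy at type $\theta_i$ depends only on the mixed action it prescribes there, so we state the definitions of [8] in terms of mixed actions.

**Definition 1** Fix agent $i$, its type $\theta_i$, and opposing strategies $\sigma_{-i}$. The *regret* of $y \in \Delta(A_i)$ at $\theta_{-i}$ is

$$R_i(y \mid \theta_i, \theta_{-i}, \sigma_{-i}) = \max_{z \in \Delta(A_i)} u_i(\langle z, \sigma_{-i}(\theta_{-i}) \rangle, \theta_i) - u_i(\langle y, \sigma_{-i}(\theta_{-i}) \rangle, \theta_i), \tag{1}$$

and its *max regret* is

$$MR_i(y \mid \theta_i, T, \sigma_{-i}) = \max_{\theta_{-i} \in T(\theta_i)} R_i(y \mid \theta_i, \theta_{-i}, \sigma_{-i}). \tag{2}$$

If $T(\theta_i)$ is empty we set $MR_i = 0$, so that a type excluded by the prior may play anything.

**Definition 2** A profile $\sigma \in \Sigma$ is a *minimax-regret equilibrium* if, for every $i$ and every $\theta_i \in \Theta_i$, the mixed action $\sigma_i(\theta_i)$ minimizes $MR_i(\cdot \mid \theta_i, T, \sigma_{-i})$ over $\Delta(A_i)$.

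Intuitively, max regret is the most that ignorance of the other agents' types can cost. In equilibrium, no type can lower this cost on its own.

### 2.3 Fixed Points and Existence Proofs

Apart from elementary calculus, the only result we use is the following.

**Brouwer's theorem** [4] *Every continuous map from a nonempty compact convex subset of $\mathbf{R}^d$ to itself has a fixed point.*

Earlier arguments that prove existence in our setting, or can be adapted to do so, fall into three groups.

The first works with sets of best responses, as in [8]. Proofs via Kakutani's theorem are written out for maximin agents by Gopalkrishnan and Varma [6] and by Nehama [11]. Aggarwal and How [1] combine best-response sets with Sion's minimax theorem to treat a variant of minimax-regret equilibrium.

The second adds players. In another proof, Gopalkrishnan and Varma [6] pair each player with an opponent who chooses the state of the world, and then invoke Nash's theorem. Konczer [9] treats regret with respect to a commonly unknown parameter by applying Nash's map jointly to strategies and adversarial beliefs.

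The third derives existence for general convex games from Brouwer's theorem, and applies here once each type is viewed as a player. Nikaidô and Isoda [12] suppose that there is no equilibrium, extract finitely many deviations by compactness, and average them with normalized gains as weights. Geanakoplos [5] uses best responses with a quadratic penalty for moving. Becker and Chakrabarti [2] use continuous better-response maps, in quasi-concave as well as finite games.

Our proof is closest to this third group, to which we owe the principle that improving responses can replace best responses. The gains we use, and the sum of squares they produce, go back to Brown and von Neumann [3] and Nash [10]. Hofbauer, Oechssler and Riedel [7] weight such gains by a reference measure to define dynamics on distributions over a continuum of strategies. Our map resembles one step of those dynamics with the distribution replaced by its mean, which keeps the problem finite-dimensional.

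## 3 Equilibria as Fixed Points

In this section we prove the existence theorem, explain why mixed deviations must be tested, and compare the proof with those just described.

### 3.1 Existence of Equilibria

**Theorem 1 (Hyafil and Boutilier [8])** *Every game with strict type uncertainty that has finitely many agents, actions and types has a minimax-regret equilibrium in mixed strategies.*

*Proof:* A positive affine change of utilities only rescales regrets, so assume that all utilities lie in $[0,1]$.

Consider a profile $\sigma$, an agent $i$ and a type $\theta_i$. Write $x = \sigma_i(\theta_i)$ and $m(y) = MR_i(y \mid \theta_i, T, \sigma_{-i})$. Since expected utility is linear in the agent's own mixed action, Eqs. (1) and (2) say that

$$m(y) = \max_r \; r \cdot y, \tag{3}$$

where there is one vector $r \in [0,1]^{A_i}$ for each $\theta_{-i} \in T(\theta_i)$, with entries

$$r_a = \max_{b \in A_i} u_i(\langle b, \sigma_{-i}(\theta_{-i}) \rangle, \theta_i) - u_i(\langle a, \sigma_{-i}(\theta_{-i}) \rangle, \theta_i).$$

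(If $T(\theta_i)$ is empty, use the single vector $r = 0$.) These maxima are over finite sets, so $m(y)$ is continuous in $(y, \sigma)$. Its values lie in $[0,1]$.

Let $y_1, y_2, \ldots$ list the points of $\Delta(A_i)$ with rational coordinates, repetitions allowed, in an order that does not depend on $\sigma$. Define

$$g_n = \max\{0,\; m(x) - m(y_n)\}, \qquad x' = x + \sum_{n \ge 1} 2^{-n} g_n \,(y_n - x). \tag{4}$$

The weights $2^{-n} g_n$ are nonnegative and sum to at most 1, so $x' \in \Delta(A_i)$. The $n$th term of the series is continuous in $\sigma$ and has coordinates of absolute value at most $2^{-n}$, so $x'$ is continuous in $\sigma$. Replacing $x$ by $x'$ for all agents and types at once therefore defines a continuous map $\Sigma \to \Sigma$. By Brouwer's theorem it has a fixed point $\sigma$.

At this $\sigma$, take any $i$ and $\theta_i$, and choose a vector $r$ in (3) with $r \cdot x = m(x)$. Since $x = x'$ and $r \cdot y_n \le m(y_n)$,

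$$0 = r \cdot (x - x') = \sum_n 2^{-n} g_n \,(r \cdot x - r \cdot y_n) \;\ge\; \sum_n 2^{-n} g_n \,\big(m(x) - m(y_n)\big) = \sum_n 2^{-n} g_n^2. \tag{5}$$

Hence every $g_n$ is zero, that is, $m(x) \le m(y_n)$ for all $n$. The $y_n$ are dense and $m$ is continuous, so $x$ minimizes $m$ over $\Delta(A_i)$. Thus $\sigma$ is a minimax-regret equilibrium. ∎

Intuitively, each type draws the proposal $y_n$ with probability $2^{-n}$, and accepts it with probability equal to the max regret it saves. Every accepted proposal does better than $x$ against the type profile that is worst for $x$, so the accepted moves cannot cancel one another. A type therefore stays put only if it accepts nothing.

Conversely, all gains vanish at an equilibrium. The fixed points of the map are thus exactly the minimax-regret equilibria.

### 3.2 The Role of Mixed Deviations

A small example shows why (4) uses a dense list. Two agents each have actions $L$ and $R$. Agent 2 has two possible types, also called $L$ and $R$, and earns 1 for playing its type and 0 otherwise. Agent 1 has a single type. For some $0 < c < 1$, it earns $c$ if both agents play $L$, $1-c$ if both play $R$, and 0 otherwise.

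Suppose agent 2 plays its type and agent 1 plays $L$ with probability $p$. Then agent 1 has max regret

$$m(p) = \max\{c(1-p),\; (1-c)p\},$$

which is minimized only at $p = c$. When $c = 1/2$, the two pure actions have the largest max regret of all. Testing only pure actions, as Nash does, would then leave every $p$ fixed.

More generally, if the list omits an open interval, choose $c$ inside that interval. Then $\inf_n m(y_n) > m(c)$, so every $p$ close enough to $c$ is fixed, although only $c$ is optimal.

### 3.3 Comparison with Earlier Proofs

Each approach needs a fixed point theorem and some elementary description of max regret such as (3). Table 1 takes Brouwer's theorem and (3) as the common starting point and lists the work that remains.

| Approach | Remaining steps |
|---|---|
| Best-response sets [8, 6, 11] | Derive Kakutani's theorem; show that the sets are nonempty and convex; show that their graph is closed |
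| Fictitious adversaries [6, 9] | Split agents by type and add adversaries; construct Nash's map for the enlarged game; show that its fixed points are equilibria there; translate back to max regret |
| Finite covers [12] | Aggregate the objectives; assume there is no equilibrium; extract a finite subcover; build a map from normalized gains; reach a contradiction by convexity |
| Penalized responses [5] | Show that the penalized optimum is unique; obtain its continuity from the maximum theorem; remove the penalty by a small-step argument |
| This paper | Observe that (4) is a continuous self-map; take the inner product (5) |

Table 1: Steps from Brouwer's theorem to Theorem 1.

The savings have two sources. The list of deviations is fixed in advance, so no optimal response has to be selected or shown to vary continuously, and no cover is needed. And the worst-case type profile is chosen only after the fixed point has been found, so the adversary needs no strategy, payoff or equilibrium condition of its own. The price is one geometrically convergent series.

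We note two qualifications. If Nash's theorem is taken for granted, the reduction in [6] is also brief. Our proof, however, replaces both that reduction and the proof of Nash's theorem. Also, the table omits the more general better-response construction of [2], which we have not compared with ours line by line. We claim no priority for the use of continuous better-response maps.

## 4 Concluding Remarks

We have shown that minimax-regret equilibria in finite games are the fixed points of an explicit continuous map on strategy profiles. This proves the existence theorem of [8] for any number of agents and any strict prior. Some topological input is to be expected: when each agent has a single type, minimizing regret is the same as maximizing utility, and Theorem 1 becomes Nash's theorem.

The proof uses regret only through (3). It therefore applies unchanged to any loss that is a maximum of finitely many linear functions whose coefficients lie in $[0,1]$ and vary continuously with $\sigma$. For instance, taking $r_a = 1 - u_i(\langle a, \sigma_{-i}(\theta_{-i}) \rangle, \theta_i)$ gives equilibria for maximin agents, as studied in [6, 11], and different types may use different criteria in the same game. Continuous type spaces, a direction raised in [8], lie outside this argument, since $\Sigma$ is then no longer finite-dimensional.
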